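# Placebo Side Tensors for Completion with Coupled Nuclear Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupled nuclear norms complete a target tensor jointly with a side tensor that shares one of its modes. We ask how much the side tensor can help when a $K$-mode target of dimension $n$ is sampled uniformly. We construct a *placebo*: a fixed rank-one tensor with $4n$ observed entries and no information about the target. Suppose that the target has incoherent shared factors and two well-conditioned uncoupled factor matrices, and that the expected sample size is at least $n$. Then the placebo induces a hypothesis class whose Rademacher complexity is optimal, up to a constant, among all coupled classes that contain the target. This includes classes whose side tensor is built from the target itself.

For rank-one sign tensors the constant is 4. The sample size at which the complexity becomes small falls from at least order $n^{K/2}$ to order $n^{(K-1)/2}$, up to a factor $\sqrt{\ln n}$ when $K=3$. No side tensor on one mode gives a smaller exponent, and a single target-independent side matrix cannot improve on $n^{K/2}$. Our guarantees concern exact minimizers, not efficient algorithms.

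## 1 Introduction

In this paper, we study the limits of the coupled nuclear norms of Wimalawarne and Mamitsuka (2018). Their model decomposes two partially observed tensors with common factors on one mode, so that observations of one tensor can help to complete the other. For a $K$-mode tensor of dimension $n$, constant rank and entries of constant size, their excess risk bound becomes small at about $n^{(K+1)/2}$ observations.

That bound is based on the spectral norm of a random tensor, for which sharp estimates are now available. However, sharper estimates alone cannot show a benefit from coupling. The bound takes a supremum over the whole feasible set, whose projection onto the target is the ordinary nuclear norm ball. That ball needs at least order $n^{K/2}$ observations.

We instead analyze the targets that remain feasible *after the side tensor has been fitted*. We find that coupling on one mode can save a factor $\sqrt n$, and no more. Unexpectedly, this saving is attained by a side tensor written down in advance. An improvement over the uncoupled model therefore need not mean that any information has been transferred.

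The table summarizes our results for rank-one sign tensors, that is, rank-one tensors with entries $\pm1$, and fixed $K\ge3$. It gives the expected sample size $m\ge n$ at which the complexity of a class containing the target tends to zero.

| Side data | Sample size |
|---|---|
| None, or at most $n/2$ entries | $m\gg n^{K/2}$ is necessary |
| One matrix, the same for all targets | $m\gg n^{K/2}$ is necessary |
| Any tensor, possibly built from the target | $m\gg n^{(K-1)/2}$ is necessary |
| Placebo with $4n$ entries, $K\ge4$ | $m\gg n^{(K-1)/2}$ is sufficient |
| Placebo with $4n$ entries, $K=3$ | $m\gg n\sqrt{\ln n}$ is sufficient |

## 2 Related Work

Yuan and Zhang (2016, 2017) obtained sample sizes of order $n^{K/2}$, up to logarithms, for the tensor nuclear norm. Sharp spectral norm estimates for sparse random tensors were given by Lucca and Pesenti (2026), Zhou and Zhu (2026), and Lin and Lu (2026).

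It is known that changing the norm to enforce incoherence reduces the sample size. The incoherent nuclear norm needs about $n^{3/2}$ entries (Yuan and Zhang, 2017), and the M-norm needs $O(Kn)$ (Ghadermarzy et al., 2019). These works are the closest to ours, and their mechanism explains our upper bounds. We show that side data alone can produce this mechanism inside the coupled model, and that informative side data cannot improve the resulting exponent.

Other guarantees for completion with side information assume that it is related to the factors of the target (Yu and Xi, 2022; Ibriga and Sun, 2023; Li and Ng, 2026). Encoding a constraint by artificial observations is a classical idea in regression (Theil and Goldberger, 1961).

Our constructions use two known tensors. One is the W tensor, whose spectral norm is computed by Wei and Goldbart (2003). The other is the complete-graph case of the tensor used in reductions from the clique problem (Nesterov, 2003; Hillar and Lim, 2013).

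## 3 Placebo Side Tensors

In this section, we specify the completion model and construct the side tensors. Throughout, $n\ge3$, $K\ge3$ and $d=K-1$. We write $\|\cdot\|_*$ and $\|\cdot\|_2$ for the nuclear and spectral norms, and $P_\Omega$ for the map that sets entries outside $\Omega$ to zero. Slices are taken along the first mode. Positive constants $c,C$ are universal, and $C_K$ depends only on $K$.

### 3.1 The Coupled Completion Model

The target has $K$ modes of dimension $n$. The side tensor has $K'\ge2$ modes. Its first mode is shared with the target, and its other dimensions are arbitrary.

Let $\mathsf N$ be the unit nuclear norm ball of $(\mathbb R^n)^{\otimes d}$. For $\lambda_1,\lambda_2>0$, define

$$\mathsf B=\operatorname{conv}\big\{(\lambda_1\,x\otimes\mathcal F,\ \lambda_2\,x\otimes y_1\otimes\cdots\otimes y_{K'-1}):\ \mathcal F\in\mathsf N,\ \|x\|_2=\|y_k\|_2=1\big\}.\tag{1}$$

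Its support function at $(\mathcal A,\mathcal A')$ is

$$\max_{\|x\|_2=1}\ \lambda_1\|\mathcal A\times_1x\|_2+\lambda_2\|\mathcal A'\times_1x\|_2.\tag{2}$$

This is the coupled spectral norm in equation (25) of Wimalawarne and Mamitsuka (2018), and the pairs in (1) with rank-one $\mathcal F$ include their Frank–Wolfe directions. We take $\mathsf B$ as the coupled nuclear norm ball and do not consider their latent variants.

Given data $\mathcal X$ on $\Omega$ and side data $\mathcal Y$ on $\Gamma$, the model is

$$\min_{(\mathcal W,\mathcal V)\in\mathsf B}\ \tfrac12\|P_\Omega(\mathcal W-\mathcal X)\|_{\rm F}^2+\tfrac12\|P_\Gamma(\mathcal V-\mathcal Y)\|_{\rm F}^2.\tag{3}$$

An *induced class* is any set of the form

$$\mathsf H_\varepsilon=\big\{\mathcal W:\ (\mathcal W,\mathcal V)\in\mathsf B\text{ for some }\mathcal V\text{ with }\|P_\Gamma(\mathcal V-\mathcal Y)\|_{\rm F}\le\varepsilon\big\},\qquad\varepsilon\ge0.$$

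It is convex and symmetric about zero. The choice $\Gamma=\emptyset$ gives the uncoupled nuclear norm ball.

### 3.2 Constructions

Our goal is to induce a multiple of

$$\mathsf Q=n^{d/2}\operatorname{conv}\{s\otimes\mathcal F:\ s\in\{-1,1\}^n,\ \mathcal F\in\mathsf N\}.$$

This class contains every rank-one sign tensor. Hence $r\mathsf Q$ contains every sum of $r$ rank-one tensors with entries in $[-1,1]$.

**Design I (four modes, $4n$ entries).** Index the last three modes by $\{0,\dots,n\}$. Put $\varphi(x)=(\sqrt{2/3},\,x/\sqrt3)\in\mathbb R^{n+1}$ and $u=(1,\dots,1)/\sqrt n$. Take

$$\mathcal Y=\lambda_2\,u\otimes\varphi(u)^{\otimes3},\qquad\Gamma=\{(i,i,0,0),\ (i,0,i,0),\ (i,0,0,i),\ (i,i,i,i):\ i\in[n]\}.$$

The first $3n$ entries force each uncoupled factor to contain a copy of the shared factor $x$. The remaining entries then force $\sum_ix_i^4$ to take its minimum on the sphere.

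**Design II (three modes, $n(n-1)$ entries).** The dimensions are $n\times n\times\binom n2$. Take $\Gamma=\{(i,j,\{i,j\}):i\ne j\}$, and let every entry of $\mathcal Y$ equal $\lambda_2n^{-1}\binom n2^{-1/2}$. We denote the indicator tensor of this $\Gamma$ by $\mathcal D$.

**Theorem 1.** *Let $\lambda_1=\rho n^{K/2}$ with $\rho>0$. For Designs I and II and every $\lambda_2>0$, we have $\mathsf H_0=\rho\mathsf Q$. Moreover, $\mathsf H_\varepsilon\subseteq2\rho\mathsf Q$ whenever $\varepsilon\le c\lambda_2n^{-9/2}$.*

A prescribed observation pattern can be avoided at the cost of larger dimensions.

**Design III (uniformly sampled side tensor).** Fix $q\in(0,1]$, and put $\omega=25n^{K+2}$ and $N=\lceil Cn^{2K+10}/q^2\rceil$. Form $\widetilde{\mathcal D}$ by replacing each entry $a$ in each slice of $\mathcal D$ with an $N\times N$ block of entries $a/N$. Take $\lambda_2=1$ and $\mathcal Y=(\omega/q)\widetilde{\mathcal D}$. Include each position in $\Gamma$ independently with probability $q$, independently of the target data.

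## 4 Theoretical Analysis

In this section, we compare the placebo with all other side tensors. Proofs of the theorems are given in the Appendix.

Each target position belongs to $\Omega$ independently with probability $p$, and we assume $m=pn^K\ge n$. Let $\Sigma$ have independent random signs on $\Omega$ and zeros elsewhere. The Rademacher complexity of a class is

$$R(\mathsf H)=\frac1m\,\mathbb E\sup_{\mathcal W\in\mathsf H}\langle\Sigma,\mathcal W\rangle.$$

### 4.1 Optimality of the Placebo

Consider a target

$$\mathcal T=\sum_{a=1}^r\gamma_a\,x_a\otimes y_{a2}\otimes\cdots\otimes y_{aK}\tag{4}$$

with unit factors and $\gamma_a>0$. Let $\mu=n\max_a\|x_a\|_\infty^2$. Assume that the matrices $[y_{12},\dots,y_{r2}]$ and $[y_{13},\dots,y_{r3}]$ have full column rank, and let $\kappa$ be the product of their smallest singular values.

**Theorem 2.** *Put $\rho=\sqrt\mu\,n^{-K/2}\sum_a\gamma_a$. Then $\mathcal T\in\rho\mathsf Q$, and every induced class $\mathsf H$ containing $\mathcal T$ satisfies*

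$$R(\rho\mathsf Q)\le\frac{4\mu}{\kappa}\,R(\mathsf H).$$

The side data and parameters defining $\mathsf H$ may all depend on $\mathcal T$. The placebo uses only the scalar $\rho$. The factor $4\mu/\kappa$ has no further dependence on $n$, $m$, $K$ or $r$.

The next theorem evaluates the complexity.

**Theorem 3.** *We have*

$$\frac1{\sqrt3}\max\Big\{\sqrt{\frac nm},\frac{n^{d/2}}m\Big\}\le R(\mathsf Q)\le C_K\Big(\sqrt{\frac nm}+\frac{n^{d/2}\sqrt{\ln n}}m\Big).$$

*If $m\le n^{K-9/4}$, then $R(\mathsf Q)\le C_Kn^{d/2}/m$. In particular, for fixed $K\ge4$ and $n\to\infty$, we have $R(\mathsf Q)\to0$ if and only if $m/n^{(K-1)/2}\to\infty$.*

### 4.2 Excess Risk Bounds

We now turn to the estimator (3). Let $[\mathcal W]$ denote $\mathcal W$ with its entries clipped to $[-1,1]$.

**Theorem 4.** *Let $\mathcal T\in\rho\mathsf Q$ have entries in $[-1,1]$, and let $\lambda_1=\rho n^{K/2}$. Let $\mathcal X=\mathcal T+\mathcal E$, where the noise entries are independent, have mean zero, lie in $[-1,1]$, and are independent of $\Omega$. Use Design I or II with $\lambda_2\ge Cn^{(K+9)/2}$. Then any minimizer of (3) satisfies*

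$$n^{-K}\,\mathbb E\big\|[\widehat{\mathcal W}]-\mathcal T\big\|_{\rm F}^2\le24\rho R(\mathsf Q).$$

*For Design III, with probability at least $1-1/n$ over $\Gamma$, the same bound holds with an additional term $2/m$.*

### 4.3 Lower Bounds

Theorems 2 and 3 limit the complexity attainable by any side tensor. Part (a) below shows that the limit also applies to the objective (3). Parts (b) and (c) show that a placebo needs at least three modes and order $n$ observed entries.

**Theorem 5.** *Let $\mathcal T$ be a rank-one sign tensor, and let $\mathsf H$ be an induced class.*

*(a) If $(\mathcal T,\mathcal V)\in\mathsf B$ and $|\Omega|\le n^{d/2}$, then there is $(\mathcal W,\mathcal V)\in\mathsf B$ with $P_\Omega\mathcal W=P_\Omega\mathcal T$ and*

$$n^{-K}\|[\mathcal W]-\mathcal T\|_{\rm F}^2\ge1-n^{-d/2}.$$

*The two pairs have the same objective value in (3).*

*(b) Suppose that $K'=2$ and $\mathsf H$ contains all rank-one sign tensors. Then $\mathsf H$ contains every tensor whose slices have nuclear norm at most $n^{K/2-1}/7$. In particular, $R(\mathsf H)\ge n^{K/2}/(12m)$.*

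*(c) If $|\Gamma|\le n/2$ and $\mathcal T\in\mathsf H$, then $R(\mathsf H)\ge n^{K/2}/(2m)$.*

In case (b), suppose that $m\le n^{K/2}/8$. By Chernoff's inequality, with probability tending to one, every slice has at most $n^{K/2-1}/7$ observations. The class then contains $P_\Omega\mathcal T$, which fits all noiseless observations and predicts zero everywhere else.

## 5 Conclusion

Under the assumptions of Theorem 2, fixed side data attain the best Rademacher complexity available from coupling on one mode, up to the factor $4\mu/\kappa$. Informative side data may still help with exact recovery, coherent targets or computation, which our comparison does not cover.

Design I has the optimal order of observed entries, and Design II has the smallest possible number of modes. We do not know whether three modes and $O(n)$ entries can be achieved together.

# Appendix

## A Hypothesis Classes of Placebo Side Tensors

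In this section, we prove Theorem 1. We first show that fitting the side data forces the shared factors to be flat.

### A.1 Control of Shared Factors

For a tensor with the dimensions of Design I, put

$$\Phi(\mathcal U)=\sum_{i=1}^n(\mathcal U_{ii00}+\mathcal U_{i0i0}+\mathcal U_{i00i}),\qquad\Psi(\mathcal U)=\sum_{i=1}^n\mathcal U_{iiii}.$$

**Lemma 1.** *Let $\mathcal U=x\otimes y_1\otimes y_2\otimes y_3$ have unit factors, and put $\Delta=2/\sqrt3-\Phi(\mathcal U)$. Then $\Delta\ge0$ and*

$$\Big|\Psi(\mathcal U)-\frac{\|x\|_4^4}{3\sqrt3}\Big|\le C\sqrt\Delta.$$

*Proof.* Changing the signs of both $x$ and $y_k$ affects neither $\mathcal U$ nor $\|x\|_4$. We may therefore write $y_k=(a_k,u_k)$ with $a_k=\cos\theta_k$, $b_k=\|u_k\|_2=\sin\theta_k$ and $\theta_k\in[0,\pi/2]$. Then

$$\begin{aligned}\Phi(\mathcal U)&=a_2a_3\langle x,u_1\rangle+a_1a_3\langle x,u_2\rangle+a_1a_2\langle x,u_3\rangle\\&\le f:=a_2a_3b_1+a_1a_3b_2+a_1a_2b_3.\end{aligned}$$

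Put $t=\cos(\theta_1+\theta_2)$ and $h=\cos(\theta_1-\theta_2)$. Since $f=a_3\sin(\theta_1+\theta_2)+b_3(t+h)/2$, the Cauchy–Schwarz inequality gives

$$f^2\le1-t^2+\frac{(t+h)^2}4=\frac43-\frac{1-h^2}3-\frac34\Big(t-\frac h3\Big)^2.$$

Thus $\Delta\ge0$ and $4/3-f^2\le(4/\sqrt3)\Delta$. It follows that $|\theta_1-\theta_2|$ and $|t-h/3|$ are at most $C\sqrt\Delta$, so $|\cos2\theta_1-1/3|\le C\sqrt\Delta$. By symmetry, for every $k$,

$$|a_k-\sqrt{2/3}|+|b_k-1/\sqrt3|\le C\sqrt\Delta.$$

If $\Delta$ is below a small constant, all $a_k$ are at least $1/2$. Since $f-\Phi(\mathcal U)\le\Delta$, we then have $b_k-\langle x,u_k\rangle\le4\Delta$, and

$$\|u_k-b_kx\|_2^2=2b_k(b_k-\langle x,u_k\rangle)\le8\Delta.$$

Hence $\|y_k-\varphi(x)\|_2\le C\sqrt\Delta$. For larger $\Delta$, this holds after increasing $C$.

As a multilinear form in the four factors, $\Psi$ is bounded by one on unit vectors. Replacing the $y_k$ by $\varphi(x)$ one at a time proves the claim. □

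For Designs II and III, put $\beta=\sqrt{2-2/n}$ and $\Delta(x)=\beta-\|\mathcal D\times_1x\|_2$.

**Lemma 2.** *Every unit vector $x$ satisfies $\Delta(x)\ge0$ and $\|x\|_\infty^2\le1/n+5\sqrt{\Delta(x)}$. Moreover, $\Delta(s/\sqrt n)=0$ for all $s\in\{-1,1\}^n$.*

*Proof.* For a unit vector $y$ and $t=\langle x,y\rangle$, we have

$$\begin{aligned}\sum_{i<j}(x_iy_j+x_jy_i)^2&=1+t^2-2\sum_ix_i^2y_i^2\\&=\beta^2-\Big(1-\frac2n\Big)(1-t^2)-2\sum_i\Big(x_iy_i-\frac tn\Big)^2.\end{aligned}$$

The maximum over $y$ is $\|\mathcal D\times_1x\|_2^2$. This gives $\Delta(x)\ge0$, and $x=y=s/\sqrt n$ gives equality.

At a maximizing $y$, the two subtracted terms sum to at most $2\beta\Delta(x)\le3\Delta(x)$. Thus $\|x-ty\|_2^2=1-t^2\le9\Delta(x)$ and $|x_iy_i-t/n|\le2\sqrt{\Delta(x)}$. Finally,

$$x_i^2=x_i(x_i-ty_i)+t(x_iy_i-t/n)+t^2/n\le5\sqrt{\Delta(x)}+1/n.\qquad\square$$

### A.2 Final Inclusions

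Every pair in $\mathsf B$ is a convex combination

$$(\mathcal W,\mathcal V)=\operatorname{av}(\lambda_1x\otimes\mathcal F,\ \lambda_2\,\mathcal U)$$

of the pairs in (1), where $\operatorname{av}$ denotes the weighted average. The vector $x/\|x\|_\infty$ is a convex combination of sign vectors, and $\sqrt n\|x\|_\infty\ge1$. For $\lambda_1=\rho n^{K/2}$, this yields

$$\mathcal W\in\operatorname{av}\big(n\|x\|_\infty^2\big)\,\rho\mathsf Q.\tag{5}$$

*Proof of Theorem 1.* Let $x=s/\sqrt n$ for a sign vector $s$. In Design I, take $\mathcal U=x\otimes\varphi(x)^{\otimes3}$. In Design II, take $\mathcal U=x\otimes x\otimes z$ with $z_{\{i,j\}}=s_is_j\binom n2^{-1/2}$. In both cases $\lambda_2\mathcal U$ agrees with $\mathcal Y$ on $\Gamma$. Hence $\rho\mathsf Q\subseteq\mathsf H_0$.

Conversely, suppose that $(\mathcal W,\mathcal V)\in\mathsf B$ and $\|P_\Gamma(\mathcal V-\mathcal Y)\|_{\rm F}\le\varepsilon\le c\lambda_2n^{-9/2}$.

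In Design I, put $\eta=\sqrt n\,\varepsilon/\lambda_2\le1$. We have $\Phi(\mathcal Y)=2\lambda_2/\sqrt3$ and $\Psi(\mathcal Y)=\lambda_2/(3\sqrt3n)$. Therefore

$$\operatorname{av}\Delta\le\sqrt3\,\eta,\qquad\operatorname{av}\Psi(\mathcal U)\le\frac1{3\sqrt3n}+\eta.$$

Lemma 1 and Jensen's inequality give $\operatorname{av}(\|x\|_4^4-1/n)\le C\sqrt\eta$. Since

$$\|x\|_4^4-\frac1n=\sum_i\Big(x_i^2-\frac1n\Big)^2\ge\Big(\|x\|_\infty^2-\frac1n\Big)^2,$$

we obtain $\operatorname{av}(n\|x\|_\infty^2)\le1+Cn\eta^{1/4}$.

In Design II, we have $\langle\mathcal D,\mathcal Y\rangle=\lambda_2\beta$ and $\langle\mathcal D,\mathcal V\rangle\le\lambda_2(\beta-\operatorname{av}\Delta(x))$. Thus $\operatorname{av}\Delta(x)\le n\varepsilon/\lambda_2$, and Lemma 2 gives

$$\operatorname{av}(n\|x\|_\infty^2)\le1+5n\sqrt{n\varepsilon/\lambda_2}.$$

Both bounds equal one when $\varepsilon=0$, and both are at most two when $c$ is small enough. Equation (5) completes the proof. □

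## B Proofs of the Upper Bounds

In this section, we prove Theorems 2–4. We use two standard inequalities (Ledoux and Talagrand, 1991), in which the $\sigma_e$ are independent random signs:

- **Symmetrization.** For independent random functions $f_e$, we have $\mathbb E\sup_w\sum_e(f_e(w)-\mathbb Ef_e(w))\le2\,\mathbb E\sup_w\sum_e\sigma_ef_e(w)$.
- **Contraction.** For $L$-Lipschitz functions $\ell_e$, we have $\mathbb E\sup_w\sum_e\sigma_e\ell_e(w_e)\le L\,\mathbb E\sup_w\sum_e\sigma_ew_e$.

Let $\Sigma_1,\dots,\Sigma_n$ be the slices of $\Sigma$, and define

$$\mathcal G=\sum_i\Sigma_i,\qquad g=\mathbb E\|\mathcal G\|_2,\qquad\tau=pn^2.$$

### B.1 Bounding by a Sum of Slices

**Lemma 3.** *We have $g\ge\max\{1,\sqrt\tau\}/\sqrt3$ and*

$$\frac{n^{d/2}g}m\le R(\mathsf Q)\le\frac{4n^{d/2}g}m.$$

*Proof.* The entries of $\mathcal G$ are independent, with second moment $v=np$ and fourth moment at most $v+3v^2$. If $\xi$ is the sum of the squares of $k$ entries and $t=kv$, then

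$$\mathbb E\xi=t,\qquad\mathbb E\xi^2\le t^2+t+2t^2/k.$$

For the whole tensor, $t=m\ge3$ and $k\ge9$. Hence $\mathbb P(\mathcal G\ne0)\ge t^2/\mathbb E\xi^2\ge9/14$. Since $\mathcal G$ has integer entries, $g\ge9/14>1/\sqrt3$.

For one fiber, $t=\tau$ and $k=n$. If $\tau\ge1$, Hölder's inequality gives

$$g\ge\mathbb E\sqrt\xi\ge\frac{(\mathbb E\xi)^{3/2}}{(\mathbb E\xi^2)^{1/2}}\ge\sqrt{\tau/3}.$$

This proves the first claim.

Taking $s=(1,\dots,1)$ gives the lower bound on $R(\mathsf Q)$. For the upper bound, note that $\mathbb E|\langle\Sigma_i,\mathcal F\rangle|\le\sqrt p$ for $\mathcal F\in\mathsf N$. Symmetrization over the slices, followed by contraction, gives

$$\frac{mR(\mathsf Q)}{n^{d/2}}=\mathbb E\sup_{\mathcal F\in\mathsf N}\sum_i|\langle\Sigma_i,\mathcal F\rangle|\le n\sqrt p+2\,\mathbb E\Big\|\sum_i\sigma_i\Sigma_i\Big\|_2=\sqrt\tau+2g\le4g.\qquad\square$$

### B.2 Comparison with Arbitrary Side Tensors

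The next lemma shows that side data cannot restrict the directions taken by the uncoupled modes.

**Lemma 4.** *Let $\mathcal T$ be as in (4), with $(\mathcal T,\mathcal V)\in\mathsf B$. For all $\mathcal F_1,\dots,\mathcal F_r\in\mathsf N$,*

$$\Big(\kappa\sum_a\gamma_ax_a\otimes\mathcal F_a,\ \mathcal V\Big)\in\mathsf B.$$

*Proof.* Let $u_a$ and $v_a$ be the rows of the pseudoinverses of the two factor matrices that define $\kappa$. Define the linear map

$$L(\mathcal F)=\kappa\sum_a\langle\mathcal F,\ u_a\otimes v_a\otimes y_{a4}\otimes\cdots\otimes y_{aK}\rangle\,\mathcal F_a.$$

For unit vectors $f_2,\dots,f_K$, the Cauchy–Schwarz inequality gives

$$\|L(f_2\otimes\cdots\otimes f_K)\|_*\le\kappa\sum_a|\langle f_2,u_a\rangle||\langle f_3,v_a\rangle|\le1.$$

Thus $L(\mathsf N)\subseteq\mathsf N$. By (1), applying $L$ to every slice of the first component maps $\mathsf B$ into itself. Finally, $L(y_{a2}\otimes\cdots\otimes y_{aK})=\kappa\mathcal F_a$. □

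*Proof of Theorem 2.* Each $\sqrt{n/\mu}\,x_a$ lies in $[-1,1]^n$, so $\mathcal T\in\rho\mathsf Q$.

The function $x\mapsto\mathbb E\|\sum_ix_i\Sigma_i\|_2$ is convex and invariant under sign changes and permutations of coordinates. Averaging over permutations shows that it is at least $\|x\|_1g/n$. Also, $\|x_a\|_1\ge1/\|x_a\|_\infty\ge\sqrt{n/\mu}$. Lemma 4 therefore gives

$$R(\mathsf H)\ge\frac\kappa m\sum_a\gamma_a\,\mathbb E\|\Sigma\times_1x_a\|_2\ge\frac{\kappa g}{m\sqrt{\mu n}}\sum_a\gamma_a.$$

By Lemma 3, $R(\rho\mathsf Q)\le4\sqrt\mu\,g\sum_a\gamma_a/(m\sqrt n)$. Comparing the two bounds proves the theorem. □

### B.3 Expectation of the Spectral Norm

We use Theorem 1.1 of Lin and Lu (2026). It states that a $d$-mode tensor with centered, integrable, i.i.d. entries has expected spectral norm at most $C\sqrt{d\ln d}$ times the expected largest Euclidean norm of its fibers. The case $d=2$ is due to Seginer (2000). We need this result only for the upper bounds in Theorem 3.

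*Proof of Theorem 3.* Since $n^{d/2}\sqrt\tau/m=\sqrt{n/m}$, Lemma 3 gives the lower bound. For the upper bounds, it suffices to show that $g\le C_K(\sqrt\tau+\sqrt{\ln n})$, and that $g\le C_K$ when $\tau\le n^{-1/4}$.

Consider the maximum of at most $Kn^K$ binomial variables with mean $b$. Its expectation is at most $C_K(b+\ln n)$ by Chernoff's inequality. If $b\le n^{-1/4}$, the expectation is at most $C_K$, because each variable reaches an integer $k$ with probability at most $b^k$.

Let $\nu$ be the largest number of observations contributing to one fiber of $\mathcal G$, and let $\nu'$ be the largest number contributing to one entry. These are maxima of the above kind, with $b=\tau$ and $b=\tau/n$, respectively. Every fiber has norm at most $\nu$, which settles the case $\tau\le n^{-1/4}$.

In general, condition on $\Omega$. The norm of a fiber is a convex $\sqrt{\nu'}$-Lipschitz function of the signs, with mean at most $\sqrt\nu$. By Talagrand's convex concentration inequality, its deviations are subgaussian at scale $C\sqrt{\nu'}$. A union bound over the fibers gives

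$$g\le C_K\big(\sqrt{\mathbb E\nu}+\sqrt{\mathbb E\nu'\,\ln n}\big).$$

If $\tau\le\sqrt n$, then $\mathbb E\nu'\le C_K$. Otherwise, $\mathbb E\nu'\ln n\le C_K(\tau/n+\ln n)\ln n\le C_K\tau$. This proves the required bound on $g$.

For the last assertion, let $K\ge4$. If $m>n^{K-9/4}$, the general upper bound is $O(n^{-1/4}\sqrt{\ln n})$. Otherwise, $R(\mathsf Q)\le C_Kn^{d/2}/m$. Necessity follows from the lower bound. □

### B.4 Bounds for the Estimator

*Proof of Theorem 4.* We first show that every minimizer satisfies

$$\widehat{\mathcal W}\in2\rho\mathsf Q,\qquad\|P_\Omega(\widehat{\mathcal W}-\mathcal X)\|_{\rm F}^2\le\|P_\Omega\mathcal E\|_{\rm F}^2+\chi,\tag{6}$$

where $\chi=0$ for Designs I and II and $\chi=2$ for Design III.

For Designs I and II, Theorem 1 provides a feasible pair $(\mathcal T,\mathcal V^*)$ with zero side loss. Comparing objective values gives the inequality in (6), and also $\|P_\Gamma(\widehat{\mathcal V}-\mathcal Y)\|_{\rm F}\le n^{K/2}$. Theorem 1 then gives the inclusion.

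For Design III, put $\mathcal Z=q^{-1}P_\Gamma\widetilde{\mathcal D}-\widetilde{\mathcal D}$. This is a sum of fewer than $n^2$ blocks of size $1\times N\times N$, each with independent centered entries bounded by $1/(qN)$. Each block has expected spectral norm at most $C/(q\sqrt N)$. By Markov's inequality and the choice of $N$, we have $\|\mathcal Z\|_2\le1/(4\omega)$ with probability at least $1-1/n$. Fix such a $\Gamma$.

The matrix $\widetilde{\mathcal D}\times_1x$ is the Kronecker product of $\mathcal D\times_1x$ with a matrix of spectral norm one. Its spectral norm is therefore $\beta-\Delta(x)$. Since $\mathcal T\in\rho\mathsf Q$, Lemma 2 provides $(\mathcal T,\mathcal V^*)\in\mathsf B$ with $\langle\widetilde{\mathcal D},\mathcal V^*\rangle=\beta$.

Up to an additive constant, the side loss is

$$-\omega\langle\widetilde{\mathcal D}+\mathcal Z,\mathcal V\rangle+\tfrac12\|P_\Gamma\mathcal V\|_{\rm F}^2,$$

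and every feasible $\mathcal V$ satisfies $\|\mathcal V\|_{\rm F}\le\|\mathcal V\|_*\le1$. Represent the minimizer as in Section A.2. Comparing it with $(\mathcal T,\mathcal V^*)$ gives

$$\tfrac12\|P_\Omega(\widehat{\mathcal W}-\mathcal X)\|_{\rm F}^2+\omega\operatorname{av}\Delta(x)\le\tfrac12\|P_\Omega\mathcal E\|_{\rm F}^2+1\le n^K.$$

Thus $\operatorname{av}\Delta(x)\le1/(25n^2)$. Lemma 2 and (5) now give (6).

It remains to derive the error bound from (6). Expanding the square gives

$$\|P_\Omega(\widehat{\mathcal W}-\mathcal T)\|_{\rm F}^2\le2\langle P_\Omega\mathcal E,\widehat{\mathcal W}-\mathcal T\rangle+\chi.$$

We have $\mathbb E\langle P_\Omega\mathcal E,\mathcal T\rangle=0$. By symmetrization and contraction over $2\rho\mathsf Q$, the right side has expectation at most $8\rho mR(\mathsf Q)+\chi$.

For each position $e$, the function $\ell_e(w)=([w]-\mathcal T_e)^2$ is 4-Lipschitz and at most $(w-\mathcal T_e)^2$. The same two inequalities give

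$$\mathbb E\sup_{\mathcal W\in2\rho\mathsf Q}\sum_e(p-1_{e\in\Omega})\,\ell_e(\mathcal W_e)\le16\rho mR(\mathsf Q).$$

Adding the bounds yields $p\,\mathbb E\|[\widehat{\mathcal W}]-\mathcal T\|_{\rm F}^2\le24\rho mR(\mathsf Q)+\chi$. Dividing by $m$ completes the proof. □

## C Proofs of the Lower Bounds

In this section, we prove Theorem 5, leaving the case of side matrices for last.

### C.1 General Side Tensors

Write $\mathcal T=s\otimes\mathcal S$, where $s$ is a sign vector and $\mathcal S$ is a rank-one sign tensor.

*Proof of Theorem 5(a).* Let $J\subseteq[n]^d$ be the projection of $\Omega$ onto the uncoupled modes. Then $\|P_J\mathcal S\|_*\le|J|\le n^{d/2}$. By Lemma 4 with $r=\kappa=1$, we may take $\mathcal W=s\otimes P_J\mathcal S$. This tensor agrees with $\mathcal T$ on $\Omega$ and vanishes on a fraction $1-|J|/n^d\ge1-n^{-d/2}$ of all positions. □

*Proof of Theorem 5(c).* Let $I$ index the slices with no side observations, so $|I|\ge n/2$. Applying an orthogonal map $O$ of $\mathbb R^I$ to the shared mode preserves $\mathsf B$ and leaves $P_\Gamma\mathcal V$ unchanged. It therefore preserves $\mathsf H$.

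Apply both $O$ and $-O$ to $\mathcal T$ and take half the difference. By convexity and symmetry, $(Os_I)\otimes\mathcal S\in\mathsf H$. Lemma 4 now shows that $\mathsf H$ contains $\sqrt{|I|}\,n^{d/2}x\otimes\mathcal F$ for all unit $x\in\mathbb R^I$ and all $\mathcal F\in\mathsf N$.

With probability at least $1-e^{-m/2}$, the slices in $I$ contain a target observation. Since $m\ge3$,

$$R(\mathsf H)\ge\frac{(1-e^{-3/2})\,n^{K/2}}{\sqrt2\,m}\ge\frac{n^{K/2}}{2m}.\qquad\square$$

### C.2 Control of Side Matrices

Let $K'=2$, with side dimensions $n\times n'$. For a symmetric matrix $Z$ on $\mathbb R^n\oplus\mathbb R^{n'}$, write $Z^{11},Z^{12},Z^{21},Z^{22}$ for its blocks. We call $Z$ *normalized* if $Z\succeq0$ and $\operatorname{tr}Z^{11}=\operatorname{tr}Z^{22}=1$.

**Lemma 5.** *If $Z$ is normalized and $Z^{11}\succeq ww^\top$, then $(\lambda_1w\otimes\mathcal F,\lambda_2Z^{12})\in\mathsf B$ for every $\mathcal F\in\mathsf N$.*

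*Proof.* Fix a tensor $\mathcal A$ and a matrix $M$, and let $a\in\mathbb R^n$ be the contraction of $\mathcal A$ with $\mathcal F$. The assumptions and the Cauchy–Schwarz inequality give

$$\langle a,w\rangle\le(a^\top Z^{11}a)^{1/2},\qquad\langle M,Z^{12}\rangle\le(\operatorname{tr}M^\top Z^{11}M)^{1/2}.$$

Brickman (1961) proved that, for $n\ge3$, the image of the unit sphere of $\mathbb R^n$ under a pair of quadratic forms is convex. The matrix $Z^{11}$ is a convex combination of matrices $xx^\top$ with $\|x\|_2=1$. Hence a single unit vector $x$ satisfies

$$\langle a,x\rangle^2=a^\top Z^{11}a,\qquad\|M^\top x\|_2^2=\operatorname{tr}M^\top Z^{11}M.$$

Since $|\langle a,x\rangle|\le\|\mathcal A\times_1x\|_2$, the inner product of the given pair with $(\mathcal A,M)$ is at most the support function (2). This holds for all $(\mathcal A,M)$, so the pair lies in $\mathsf B$. □

Call a nonempty set $S\subseteq[n]$ *free* if $\mathsf H$ contains every tensor supported on the slices in $S$ whose slices have nuclear norm at most $n^{d/2}/\sqrt{|S|}$.

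**Lemma 6.** *Under the assumptions of Theorem 5(b), every singleton is free. Every $J\subseteq[n]$ with $|J|\ge3$ has a free subset of size $\lfloor|J|/3\rfloor$.*

*Proof.* Put $\alpha=n^{d/2}/\lambda_1$, and let $\mathcal F_0$ be the $d$-mode tensor with all entries $n^{-d/2}$. For each sign vector $s$, choose a representation

$$(n^{d/2}s\otimes\mathcal F_0,\ V_s)=\operatorname{av}(\lambda_1x\otimes\mathcal F,\ \lambda_2xy^\top)$$

with $\|P_\Gamma(V_s-\mathcal Y)\|_{\rm F}\le\varepsilon$. Contracting with $\mathcal F_0$ gives $\alpha s=\operatorname{av}(\langle\mathcal F,\mathcal F_0\rangle x)$. Since $|\langle\mathcal F,\mathcal F_0\rangle|\le1$, we obtain $\operatorname{av}(xx^\top)\succeq\alpha^2ss^\top$.

Let $Z$ be the second moment matrix of $(x,y)$, averaged also over uniform $s$. Then $Z$ is normalized, and

$$Z^{11}\succeq\alpha^2I,\qquad\|P_\Gamma(\lambda_2Z^{12}-\mathcal Y)\|_{\rm F}\le\varepsilon.$$

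Lemma 5 with $w=\alpha e_i$ shows that singletons are free.

Next, put $v_i=\alpha(e_i,\ Z^{21}(Z^{11})^{-1}e_i)$. The Schur complement inequality and $Z^{11}\succeq\alpha^2I$ give $\sum_iv_iv_i^\top\preceq Z$.

Let $b_i$ be the squared norm of the second block of $v_i$, and let $k=\lfloor|J|/3\rfloor$. Sort $3k$ elements of $J$ by increasing $b_i$, and divide them into consecutive groups $S_-,S,S_+$ of size $k$. Put $U_\pm=\sum_{i\in S_\pm}v_iv_i^\top$.

For $i\in S$, we have $\operatorname{tr}U_-^{22}\le kb_i\le\operatorname{tr}U_+^{22}$. We can therefore choose $\theta_i\in[0,1]$ so that

$$P_i=kv_iv_i^\top+\theta_iU_-+(1-\theta_i)U_+$$

satisfies $\operatorname{tr}P_i^{22}=\operatorname{tr}U_-^{22}+\operatorname{tr}U_+^{22}$. Also, $\operatorname{tr}P_i^{11}=2k\alpha^2$. Neither trace depends on $i$.

The average $\bar P=k^{-1}\sum_{i\in S}P_i$ satisfies $\bar P\preceq\sum_iv_iv_i^\top\preceq Z$. Thus the matrices

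$$Z_i=Z-\bar P+P_i,\qquad i\in S,$$

are normalized, have average $Z$, and satisfy $Z_i^{11}\succeq k\alpha^2e_ie_i^\top$.

Apply Lemma 5 to each $Z_i$ with $w=\sqrt k\,\alpha e_i$ and an arbitrary $\mathcal F_i\in\mathsf N$. Averaging over $S$ gives

$$\Big(\frac{n^{d/2}}{\sqrt k}\sum_{i\in S}e_i\otimes\mathcal F_i,\ \lambda_2Z^{12}\Big)\in\mathsf B.$$

Hence $S$ is free. □

*Proof of Theorem 5(b).* Starting from $[n]$, repeatedly remove the free subset given by Lemma 6. Each step removes at least a fifth of the remaining indices. At most two indices remain at the end, and we take them as singletons. This partitions $[n]$ into free sets $S_t$ with

$$\Lambda:=\sum_t\sqrt{|S_t|}\le\frac{\sqrt{n/3}}{1-\sqrt{4/5}}+2\le7\sqrt n.$$

Taking convex combinations with weights $\sqrt{|S_t|}/\Lambda$ shows that $\mathsf H$ contains every tensor whose slices have nuclear norm at most $n^{d/2}/\Lambda$. This quantity is at least $n^{K/2-1}/7$.

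Finally, each slice of $\Sigma$ is nonzero with probability at least $1-e^{-m/n}\ge1-e^{-1}$. Therefore

$$R(\mathsf H)\ge\frac{n^{K/2-1}}{7m}\sum_i\mathbb E\|\Sigma_i\|_2\ge\frac{n^{K/2}}{12m}.\qquad\square$$
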